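# Redundancy Thresholds for Private Frequency Estimation from Residues

Claude

*Autonomous unpublished manuscript*

## Abstract

ModularSubsetSelection (MSS; Arcolezi 2025) estimates a histogram on $k$ values under local differential privacy from randomized residues modulo $\ell$ primes $m_j\asymp k/\ell$. The histogram is identifiable once the *redundancy* $\rho=\sum_jm_j/k$ slightly exceeds 1. We ask how much redundancy an unbiased estimate needs in order to be accurate. For random primes and $1\ll\ell\le c\ln k$, MSS has a sharp threshold at
$$\rho=\frac{\pi}{4-\pi}\approx3.660 .$$
Above it, least squares is within a constant factor of the optimal mean squared error. Below it, every unbiased decoder loses a factor $e^{\Omega(\ell)}$. A new randomizer on the same residues lowers the threshold to
$$\rho=\frac{\pi}{2\ln2}\approx2.266,$$
and no local randomizer lowers it further. Both lower bounds hold for every set of moduli that does not have exponentially many small additive relations. Finally, no choice of moduli of this size works with redundancy close to 1.

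## 1 Introduction

In federated analytics, a server learns population statistics from reports that users randomize on their own devices. A randomizer is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if changing its input changes the probability of any output by a factor of at most $e^\varepsilon$. In MSS, a user holding $v\in[k]=\{0,\dots,k-1\}$ draws a uniform index $J\in[\ell]$ and applies SubsetSelection (SS) to $v\bmod m_J$. The server keeps $\sum_jm_j=\rho k$ counters. The redundancy $\rho$ must be large enough for two purposes:

1. **Identifiability:** the residue histograms must determine the histogram.
2. **Accuracy:** inverting this map must amplify the noise by only a constant factor.

The first is settled by counting dimensions. This paper studies the second.

**Problem Statement.** There are $n$ users with histogram $\mathbf f$, and $\mathrm{MSE}=\frac1k\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2$. An estimator is *unbiased* if $\mathbb E\hat{\mathbf f}=\mathbf f$ on every dataset. In a *residue protocol*, each user independently draws $J$ from a fixed distribution and reports it, together with the output of an $\varepsilon$-LDP randomizer applied to $v\bmod m_J$. Output alphabets are finite. For given moduli we define:

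- $V_2$: the infimum of $n$ times the worst-case MSE over all unbiased decoders of MSS reports.
- $V_1$: the same infimum, taken also over all residue protocols.

Without the restriction to residues, the optimum is a constant depending on $\varepsilon$. We ask when $V_1$ and $V_2$ stay bounded as $\ell$ grows.

| Redundancy | MSS ($V_2$) | Best residue protocol ($V_1$) | Moduli |
|---|---|---|---|
| $\rho\le1+c$ | $e^{\Omega(\ell)}$ | $e^{\Omega(\ell)}$ | arbitrary |
| $\rho<\pi/(2\ln2)$ | $e^{\Omega(\ell)}$ | $e^{\Omega(\ell)}$ | random primes |
| $\pi/(2\ln2)<\rho<\pi/(4-\pi)$ | $e^{\Omega(\ell)}$ | $O(1)$ | random primes |
| $\rho>\pi/(4-\pi)$ | $O(1)$ | $O(1)$ | random primes |

*Table 1: Error of unbiased estimation from residues (Theorems 3 and 4).*

**Related work.** SS attains the optimal error (Wang et al. 2016; Ye and Barg 2018). Nearly the same error is possible with logarithmic reports (Feldman et al. 2022; Pan 2026). These protocols are our benchmark.

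Observing residues amounts to sampling a trigonometric polynomial on a union of lattices. Walnut (1996) proved uniqueness theorems for such unions. Antezana, Carbajal, and Romero (2023) proved stability of random periodic patterns with logarithmic oversampling. The closest earlier work concerns independent sampling points. Nordio, Chiasserini, and Viterbo (2008) saw in simulations that the least-squares error diverges below an oversampling ratio of about $1/0.35$. Tucci and Whiting (2012) proved that its expectation is infinite at ratio 1; see also Xu and Shen (2026). None of these works proves a threshold. Our sampling points are also far from independent, since all $\rho k$ of them are determined by $\ell$ integers.

We borrow several ideas. Balancing zeros against nodes by potential theory goes back to Rakhmanov (1996) and Dragnev and Saff (1997). Lemma 2 uses subordination as in Davis (1974) and Baernstein (1978), and Lemma 1 adapts the construction of Faber polynomials. Our protocol combines one-bit transform reports (Acharya and Sun 2019) with a factorization (Edmonds, Nikolov, and Ullman 2020). Its converse uses a singular value bound in the style of Li and Miklau (2013).

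**Our Contributions.** We determine both thresholds in Table 1 and give a protocol, ModularPhaseResponse (MPR), that attains the lower one. The lower bounds are deterministic. One holds for all moduli, and the sharp one needs only a bound on the number of additive relations. The upper bounds rest on a sharp inequality for Green functions summed over a lattice, and on a sieve estimate that controls near-collisions between lattices.

**Comparison with the condition-number analysis.** Arcolezi (2025, Theorems 3 and 4) bounds the error through the condition number of the design, and asserts that this number stays bounded for large $\ell$. The Gershgorin step there bounds one off-diagonal entry where a row sum is needed. In fact the condition number is $e^{\Omega(\ell)}$ (Remark 1). We use neither theorem. Our results show that a constant-factor guarantee nevertheless holds above the threshold.

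## 2 Preliminaries

Fix $\varepsilon>0$ and $0<\beta_0<\beta_1$. Positive constants $c,C$ may depend on these and on other fixed parameters, but never on $k$, $\ell$ or $n$. We always take $\ell$ sufficiently large. We write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$, $\operatorname{sinc}z=\sin z/z$, and $\mathbb E_y$ for the average over $y\in[0,k)$.

**Definition 1 (System of moduli).** A *system* $\mathbf m$ consists of $\ell$ integers $m_j\ge2$ in the band $[\beta_0k/\ell,\ \beta_1k/\ell]$. Its redundancy is $\rho(\mathbf m)=\sum_jm_j/k$. We write $N_H(\mathbf m)$ for the number of $\mathbf h\in\{-H,\dots,H\}^\ell$, including zero, with $\sum_jh_jm_j=0$.

**Design matrix.** Let $A_j[s,v]=\mathbf 1\{v\bmod m_j=s\}$ and
$$\Gamma=\frac1\ell\sum_jA_j^\top A_j,\qquad \mathcal R_p=\frac1k\operatorname{Tr}\Gamma^{-p/2}\quad(p=1,2).$$
The diagonal entries of $\Gamma$ equal 1, so $\mathcal R_p\ge1$. If $\Gamma$ is singular, no unbiased estimator exists and $V_p=\mathcal R_p=\infty$. We therefore assume that it is invertible.

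**Nodes.** For $\mathbf w\in\mathbb C^k$ put
$$T_{\mathbf w}(x)=k^{-1/2}\sum_vw_ve^{2\pi i(v-(k-1)/2)x/k}=:\mathbf e_x^*\mathbf w .$$
The frequencies lie in $[-\pi,\pi]$. For each real $x_0$, the vectors $\mathbf e_x$ with $x\in x_0+[k]$ form an orthonormal basis. Let $P_j=k/m_j$ and $\Lambda_j=P_j\mathbb Z$. The *nodes* are the points of the multiset union $\Lambda$ of these lattices. By Parseval's identity,
$$\mathbf w^*\Gamma\mathbf w=\sum_j\frac{P_j}{\ell}\sum_{\lambda\in\Lambda_j\cap[0,k)}|T_{\mathbf w}(\lambda)|^2,\qquad \frac1{\beta_1}\le\frac{P_j}\ell\le\frac1{\beta_0}.\tag{1}$$
Define
$$K(x)=\max\{|T_{\mathbf w}(x)|:\ |T_{\mathbf w}|\le1\text{ on }\Lambda\}.$$
This function is continuous, $k$-periodic and at least 1.

**Threshold constants.** For $r>0$ define $\rho_r$ by
$$\frac1{\rho_r}=\frac4\pi\int_0^1\frac{w^r\,dw}{1+w^2}=\int_{\mathbb R}\frac{e^{-r|t|}}{\pi\cosh t}\,dt .\tag{2}$$
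Then $\rho_1=\pi/(2\ln2)$ and $\rho_2=\pi/(4-\pi)$. The map $r\mapsto\rho_r$ is continuous and increasing. Chebyshev's integral inequality gives $\rho_r\ge r+1$.

## 3 Modular Phase Response

SS spends equal effort on every frequency $a/m_j$. MPR samples each frequency according to how heavily the decoder uses it.

### 3.1 User-Side Obfuscation

Choose $x_0$ with $\sum_{x\in x_0+[k]}K(x)\le k\,\mathbb E_yK$. By duality, $\mathbf w\mapsto T_{\mathbf w}(x)$ is a combination of the evaluations at the nodes in $[0,k)$, with coefficients of total modulus $K(x)$. Substitute these combinations into $\mathbf w=\sum_xT_{\mathbf w}(x)\mathbf e_x$, and take $\mathbf w$ to be the standard basis vector $\boldsymbol\delta_v$. This gives vectors $\mathbf b_{j,a}$, independent of $v$, with
$$\boldsymbol\delta_v=\sum_j\sum_{a\in[m_j]}e^{2\pi iav/m_j}\,\mathbf b_{j,a},\qquad B_0:=\sum_{j,a}\|\mathbf b_{j,a}\|\le\sqrt k\;\mathbb E_yK.\tag{3}$$

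**Algorithm 1: UserSideMPR.** Let $t_\varepsilon=(e^\varepsilon-1)/(e^\varepsilon+1)$.

1. Draw $(J,a)$ with probability $\|\mathbf b_{J,a}\|/B_0$, and draw $\varsigma\in\{1,i\}$ uniformly.
2. Compute $s=v\bmod m_J$.
3. Draw $Y\in\{\pm1\}$ with mean $t_\varepsilon\operatorname{Re}(\bar\varsigma e^{2\pi ias/m_J})$.
4. Return $(J,a,\varsigma,Y)$.

A report takes $\lceil\log_2\sum_jm_j\rceil+2$ bits.

**Theorem 1 (Privacy).** *MPR is an $\varepsilon$-LDP residue protocol.*

*Proof.* The triple $(J,a,\varsigma)$ is independent of $v$. Given the triple, each value of $Y$ has probability between $(1-t_\varepsilon)/2$ and $(1+t_\varepsilon)/2$. The ratio of these numbers is $e^\varepsilon$. ∎

### 3.2 Server-Side Estimation

The server averages $\frac{2B_0Y}{t_\varepsilon}\operatorname{Re}\big(\varsigma\,\mathbf b_{J,a}/\|\mathbf b_{J,a}\|\big)$ over the reports.

**Theorem 2 (Unbiasedness and error).** *This estimator is unbiased, and $n\cdot\mathrm{MSE}\le4(\mathbb E_yK)^2/t_\varepsilon^2$.*

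*Proof.* Given $(J,a)$, the mean of $2\varsigma Y/t_\varepsilon$ is $e^{2\pi iav/m_J}$. By (3), each summand has mean $\boldsymbol\delta_v$. The summands are independent and have norm at most $2B_0/t_\varepsilon$. ∎

## 4 Analysis of the Thresholds

**Theorem 3 (Random primes).** *Let $p\in\{1,2\}$ and $\rho\ne\rho_p$. There are $c,C$ with the following property. Suppose $C\le\ell\le c\ln k$, and let $\mathbf m$ consist of $\ell$ distinct primes drawn uniformly from the band. Then, for every $n$:*

*(a) If $\rho>\rho_p$, then $\mathbb E\big[V_p^{p/2}\,\mathbf 1\{\rho(\mathbf m)\ge\rho\}\big]\le C$.*

*(b) If $\rho<\rho_p$, then $\Pr\big[\rho(\mathbf m)\le\rho\text{ and }V_p\le e^{c\ell}\big]\le k^{-c\ell}$.*

By (b), polynomially many restarts of the sampler do not move the thresholds.

**Theorem 4 (Arbitrary moduli).**

*(a) There is $c>0$ such that every system with $\rho(\mathbf m)\le1+c$ has $V_2\ge V_1\ge e^{c\ell}$.*

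*(b) If $\rho<\rho_p$, there are $H,c,C$ such that every system with $\rho(\mathbf m)\le\rho$ has $V_p\ge e^{c\ell}N_H(\mathbf m)^{-C}$.*

Theorem 4 assumes neither coprimality nor $\ell\le c\ln k$.

### 4.1 Error in Terms of the Design

**Proposition 1.** *We have $c\mathcal R_1^2\le V_1\le C(\mathbb E_yK)^2$ and $V_2\ge c\mathcal R_2$. If $k/\ell$ is large, then also $V_2\le C\mathcal R_2\le C\beta_1\mathbb E_yK^2$.*

*Proof. Upper bounds.* The bound on $V_1$ is Theorem 2. In MSS, a user reports a subset $Z\subset[m_J]$ whose size is the integer nearest to $m_J/(e^\varepsilon+1)$. Sets containing the true residue are $e^\varepsilon$ times as likely as the others. Let $\mathsf p_J$ and $\mathsf q_J$ be the inclusion probabilities of the true residue and of any other residue. For large moduli, $\mathsf p_J-\mathsf q_J\ge c$.

The vector $\boldsymbol\xi=(\mathbf 1_Z-\mathsf q_J\mathbf 1)/(\mathsf p_J-\mathsf q_J)$ has conditional mean $A_J\boldsymbol\delta_v$. Hence the average of $\Gamma^{-1}A_J^\top\boldsymbol\xi$ over the reports is unbiased. This is least squares with each block normalized by its expected number of reports.

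The rows of $\operatorname{Cov}(\mathbf 1_Z\mid J)$ sum to zero. By symmetry among the false residues, their absolute sums are at most 1. Thus $\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top\mid J]\preceq CI$, and $\mathbb E\|\Gamma^{-1}A_J^\top\boldsymbol\xi\|^2\le C\operatorname{Tr}\Gamma^{-1}$. Finally, (1) gives $\mathbf e_y^*\Gamma^{-1}\mathbf e_y\le\beta_1K(y)^2$, and we average over $y$.

*Lower bounds.* Let $W(o\mid v)$ be a user's channel, let $\mathbf u=\mathbf 1/k$, and put
$$\mathcal I=\sum_o\frac{W(o\mid\cdot)\,W(o\mid\cdot)^\top}{W(o\mid\cdot)^\top\mathbf u}.$$
Draw the users independently from $\mathbf u$, and let $\Sigma$ be the covariance of an unbiased estimator. For $\mathbf w\perp\mathbf 1$ and any $\mathbf z$, the Cramér–Rao inequality gives $(\mathbf z^\top\mathbf w)^2\le n(\mathbf w^\top\mathcal I\mathbf w)(\mathbf z^\top\Sigma\mathbf z)$. Since $\mathcal I\mathbf u=\mathbf 1$, the form $\mathcal I$ takes the value $\mathbf w^\top\mathcal I\mathbf w+t^2$ at $\mathbf w+t\mathbf u$. Cauchy–Schwarz then yields $\mathcal I^{-1}\preceq n\Sigma+\mathbf u\mathbf u^\top$. The worst-case MSE satisfies $\operatorname{Tr}\Sigma\le k\cdot\mathrm{MSE}+1/n$, so
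$$n\cdot\mathrm{MSE}\ge(\operatorname{Tr}\mathcal I^{-1}-2)/k.$$

For any residue protocol, $\mathcal I$ is a convex combination of matrices $A_j^\top M_jA_j$, where $M_j\succeq0$ has diagonal entries at most $e^\varepsilon$. Because $A_j\Gamma^{-1}A_j^\top\preceq\ell I$, we get $\operatorname{Tr}(\mathcal I\Gamma^{-1})\le\beta_1e^\varepsilon k$. Now
$$(\operatorname{Tr}\Gamma^{-1/2})^2\le\operatorname{Tr}(\mathcal I^{-1})\operatorname{Tr}(\mathcal I\Gamma^{-1})$$
gives $V_1\ge c\mathcal R_1^2$.

For MSS and $\mathbf w\perp\mathbf 1$, the information from block $j$ is at most $(e^\varepsilon-1)^2\,\mathbb E(\mathbf 1_Z^\top A_j\mathbf w)^2$, with $Z$ uniform among sets of the given size. This expectation is at most $\|A_j\mathbf w\|^2$. Hence $\mathbf w^\top\mathcal I\mathbf w\le C\mathbf w^\top\Gamma\mathbf w$.

Given $v$, choose $\mathbf z$ with $\mathbf z^\top\Gamma\mathbf z=1$ and $z_v^2=(\Gamma^{-1})_{vv}\ge1$. We have $(\mathbf 1^\top\mathbf z)^2\le\beta_1k/\ell$ and $\mathbf u^\top\Gamma\mathbf u\le C\ell/k$. So $\mathbf w=\mathbf z-(\mathbf 1^\top\mathbf z)\mathbf u$ satisfies $\mathbf w^\top\Gamma\mathbf w\le C$ and $|w_v|\ge|z_v|/2$. Therefore $(\mathcal I^{-1})_{vv}\ge c(\Gamma^{-1})_{vv}$, and $V_2\ge c\mathcal R_2$. ∎

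### 4.2 Below the Thresholds

Fix $0<\eta<1/4$ and $0<\alpha\le1/(2\beta_1)$. Put $a=\alpha\ell$, so that $2a\le P_j$ for all $j$. Let $E=\mathbb R\setminus(-a,a)$. The function
$$\psi(z)=\frac z{a+\sqrt{a^2-z^2}}$$
maps $\mathbb C\setminus E$ conformally onto the unit disc, and $|\psi|=1$ on $E$. Substituting $x=2aw/(1+w^2)$ and integrating by parts gives
$$\int_{\mathbb R}(1-|\psi|^p)\,dx=\frac{\pi pa}{\rho_p},\qquad\int_{\mathbb R}\ln\frac1{|\psi|}\,dx=\pi a.\tag{4}$$

**Lemma 1 (Product bound).** *Let $F_y=e^{(\pi-8\eta)a}\prod_{\lambda\in\Lambda}\max\{|\psi(\lambda-y)|,\eta/3\}$. Every system satisfies $\mathcal R_p\ge e^{-C\sqrt\ell}\,\mathbb E_yF_y^p$.*

*Proof.* For each $y$, we build a polynomial that is large near $y$ and small at all nodes. On $\mathbb C\setminus E$ define
$$\Theta(z)=e^{(\pi-4\eta)\sqrt{a^2-z^2}}\prod_{\lambda\in(\Lambda-y)\cap(-a,a)}\frac{\psi(z)-\psi(\lambda)}{1-\psi(\lambda)\psi(z)}.$$
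Its boundary values $\Theta_\pm$ on $E$ have modulus 1, are locally Hölder, and agree at $\pm a$. By the Plemelj formulas,
$$g(z)=\Theta(z)-\frac z{2\pi i}\int_E\frac{\Theta_+(t)-\Theta_-(t)}{t(t-z)}\,dt$$
is continuous across $E$, and hence entire.

Cauchy–Schwarz gives $|g-\Theta|\le C|z||\operatorname{Im}z|^{-1/2}$. Averaging over unit circles gives
$$|g(z)|\le C(1+|z|)+\sup_{|z'-z|=1}|\Theta(z')|.$$
At zeros of $\Theta$ at distance more than 1 from $E$, the second term can be omitted. The real part of $\sqrt{a^2-z^2}$ is at most $a+|\operatorname{Im}z|$ everywhere, and at most $C\sqrt a$ within distance 2 of $E$. Thus $g_1(z)=g(z)\operatorname{sinc}^3(\eta z)$ has exponential type at most $\pi-\eta$, and
$$|g_1(x)|\le e^{C\sqrt\ell}(1+|x|)^{-2}\qquad\text{for }x\in E\cup(\Lambda-y).\tag{5}$$

We have $\psi(i\eta a)=is$ with $s\ge\eta/3$. For $w\in(-1,1)$, $|is-w|/|1-isw|\ge\max(s,|w|)$. The Phragmén–Lindelöf principle therefore gives
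$$\sup_{\mathbb R}|g_1|\ge e^{-\pi\eta a}|g_1(i\eta a)|\ge F_y-Ca.$$

By the Paley–Wiener theorem and Poisson summation, $\sum_{h\in\mathbb Z}g_1(x-y+hk)$ is a trigonometric polynomial with at most $k$ consecutive frequencies. Its modulus thus equals $|T_{\mathbf w}(x)|$ for some $\mathbf w$. Let $\mathcal W$ be the set of $x\in[k]$ at distance less than $a$ from $y+k\mathbb Z$. By (1) and (5), for some $B=e^{C\sqrt\ell}$,
$$\mathbf w^*\Gamma\mathbf w\le B^2,\qquad\sum_{x\in[k]\setminus\mathcal W}|T_{\mathbf w}(x)|^2\le B^2,\qquad\|\mathbf w\|\ge\sup_{\mathbb R}|T_{\mathbf w}|\ge F_y-2B.\tag{6}$$

Put $d_x=\mathbf e_x^*\Gamma^{-p/2}\mathbf e_x$. If $F_y\ge4B$, then Cauchy–Schwarz and Jensen's inequality give
$$\tfrac12\|\mathbf w\|^2\le\sum_{x\in\mathcal W}|T_{\mathbf w}(x)|^2\le\mathbf w^*\Gamma^{p/2}\mathbf w\sum_{x\in\mathcal W}d_x\le\|\mathbf w\|^{2-p}B^p\sum_{x\in\mathcal W}d_x .$$
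So $\sum_{\mathcal W}d_x\ge\frac12(F_y/2B)^p-2$ for every $y$. The left side averages to $2a\mathcal R_p$, and $\mathcal R_p\ge1$. ∎

**Remark 1.** The interval $(0,2a)$ contains no node. Taking $y=a$ in (6) gives $\lambda_{\min}(\Gamma)\le e^{-c\ell}$, while $\lambda_{\max}(\Gamma)\ge1$. Every system is therefore exponentially ill-conditioned, even when its error is bounded.

*Proof of Theorem 4(a).* Because every lattice passes through the origin, the node count has nonnegative Fourier coefficients. We show that this forces local surpluses of nodes, and that a surplus forces a nearby deficit.

Take $\alpha=1/(8\beta_1)$ and $G=\ln(1/|\psi|)$ on $\mathbb R$. By (4),
$$X(y):=\sum_{\lambda\in\Lambda}G(\lambda-y)-\pi a\rho(\mathbf m)$$
has the Fourier series $\sum_jP_j^{-1}\sum_{h\ne0}\hat G(h/P_j)e^{2\pi ihy/P_j}$. Let $P=\ell/\beta_0$ and $\Phi(x)=P^{-1}\operatorname{sinc}^2(\pi x/P)$. This is a probability density whose transform vanishes outside $(-1/P,1/P)$. Hence $X*\Phi=0$, so $X^+*\Phi=X^-*\Phi$.

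Let $\Delta(x)=(1-|x|/a)_+$ and $\Phi_1=a^{-2}G*\Delta$. Then $0\le\Phi_1\le\pi/a$ with support in $[-2a,2a]$, so $\Phi_1\le C_0\Phi$ for a constant $C_0$. Consequently $Y:=X*\Phi_1/C_0\le X^-*\Phi$. By Jensen's inequality,
$$\mathbb E_ye^{Y}\le\mathbb E_ye^{X^-}\le1+\mathbb E_ye^{-X}.$$

Write $Y=\sum_jY_j$, with one term for each lattice. For $h\neq0$, the $h$-th Fourier coefficient of $Y_j$ is $\hat G(h/P_j)^2\hat\Delta(h/P_j)/(C_0a^2P_j)\ge0$. It is at least $c$ for $h=\pm1$, because $a/P_j\le1/8$. So each $e^{Y_j}$ has nonnegative Fourier coefficients and mean at least $1+c^2$. The mean of a product of such functions is at least the product of their means. Therefore
$$\mathbb E_yF_y\ge e^{(\pi-8\eta-\pi\rho(\mathbf m))a}\big((1+c^2)^\ell-1\big),$$
with $c$ independent of $\eta$. Take $\eta$ and $\rho(\mathbf m)-1$ small, and apply Lemma 1 and Proposition 1. ∎

*Proof of Theorem 4(b).* Let $\chi_j(t)=\max\{|\psi(P_j\langle t\rangle)|,\eta/3\}^p$, so that
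$$\mathbb E_yF_y^p=e^{p(\pi-8\eta)a}\int_0^1\prod_j\chi_j(m_j\theta)\,d\theta.$$
Put $\sigma=\min(\alpha^2,\eta^2/18)$. The $\chi_j$ are equicontinuous. Hence there are real trigonometric polynomials $b_j$, of degree at most a constant $H$, with $1-\chi_j\le b_j\le1-\chi_j+\sigma$. In particular $0\le b_j\le1-\sigma$. By (4), their means satisfy $\bar b_j\le\pi pa/(\rho_pP_j)+\alpha^2$, which is at most $1/6$ for small $\alpha$.

For complex $|t|\le3$, consider the holomorphic function
$$\Psi(t)=\int_0^1\prod_j\frac{1-tb_j(m_j\theta)}{1-t\bar b_j}\,d\theta .$$
Every Fourier coefficient of every factor has modulus at most 1. Thus $|\Psi|\le N_H(\mathbf m)$, while $\Psi(0)=1$. Apply the two-constants theorem in the disc slit along $[1,1+\sigma]$. It gives a $t$ in that interval with $|\Psi(t)|\ge N_H(\mathbf m)^{-C}$, where $C$ depends only on $\sigma$.

For this $t$ we have $0\le1-tb_j\le\chi_j$. It follows that
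$$\mathbb E_yF_y^p\ge N_H(\mathbf m)^{-C}\exp\Big(p\alpha\ell\big(\pi-8\eta-\pi\rho/\rho_p\big)-C'\alpha^2\ell\Big),$$
where $C'$ depends only on $\beta_1$. Choose $\eta$ small, then $\alpha$ small, and apply Lemma 1 and Proposition 1. ∎

*Proof of Theorem 3(b).* Call $j$ *dependent* if it is the last nonzero position of some relation $\sum_ih_im_i=0$ with all $|h_i|\le2H$. The band holds $k^{1-o(1)}$ primes. Given the earlier moduli, $j$ is therefore dependent with probability at most $(4H+1)^\ell k^{-1+o(1)}\le k^{-1/2}$.

A relation with all $|h_i|\le H$ is determined by its entries at the dependent positions. If there are $d$ such positions, then $N_H(\mathbf m)\le(2H+1)^d$. For fixed $\sigma>0$, $\Pr[d\ge\sigma\ell]\le2^\ell k^{-\sigma\ell/2}$. Take $\sigma$ small and apply Theorem 4(b). ∎

### 4.3 Above the Thresholds

We first show that independently shifted lattices rarely miss a tall spike. We then transfer this to primes. Lemmas 2–4 are proved in the appendices.

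**Definition 2 (Profile).** Let $\Omega\subset(-D,D)$ be a finite union of open intervals with disjoint closures, with $0\in\Omega$. Let $E=\mathbb R\setminus\Omega$. Let $G$ be the Green function of $\mathbb C\setminus E$ with $G(z)=\ln(1/|z|)+O(1)$ near 0. For $\delta>0$, we call $\phi(x)=G(x+i\delta)$ a *profile of radius $D$*. We write $I_\phi=\int_{\mathbb R}\phi$.

In the upper half-plane, $G$ is the Poisson integral of its restriction to $\mathbb R$. Domain monotonicity and (4) give $I_\phi=\int_{\mathbb R}G\le\pi D$. Moreover, with $\nu$ the harmonic measure on $E$ seen from 0,
$$G(z)=\int\ln|z-t|\,d\nu(t)-\ln|z|.\tag{7}$$

**Lemma 2 (Lattice inequality).** *For every profile $\phi$, all $P,r>0$, and $U$ uniform on $[0,1)$,*
$$\mathbb E\exp\Big(-r\sum_{h\in\mathbb Z}\phi\big(P(h-U)\big)\Big)\le\exp\Big(-\frac r{\rho_r}\cdot\frac{I_\phi}P\Big).$$

**Definition 3 (Spike).** For an integer $L\ge0$, an *$L$-spike* is a finite exponential sum $T$ with frequencies in $[-\pi,\pi]$ such that, for some $x_1\in[0,1]$,
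$$|T(x_1)|\ge e^L\qquad\text{and}\qquad|T(x)|\le e^{L+1}(1+|x-x_1|)^2\ \text{ on }\mathbb R.$$
A set *$\gamma$-misses* $T$ if each of its points is within $\gamma/4$ of a real point where $|T|\le1$.

**Lemma 3 (Finitely many witnesses).** *Let $0<\eta<1/4$, $D=e^{12}/\eta+1$ and $0<\gamma<1$. There is a finite family $\mathcal F$ of profiles of radius $D$, each with $\int_{|x|>D}\phi\le\gamma$, such that the following holds for all large $L$. If a $\gamma$-separated set $S\subset[-DL,DL]$ $\gamma$-misses an $L$-spike, then some $\phi\in\mathcal F$ satisfies*
$$\frac1L\sum_{\lambda\in S}\phi(\lambda/L)\le(1+\eta)I_\phi-1+5\eta.\tag{8}$$

**Proposition 2 (Local tail).** *Let $\rho'>\rho_r$ and $R>0$. There are $D,\gamma,C$ with the following property. Suppose $P_j\ge1$, $\rho'\le\sum_j1/P_j\le\beta_1$, and $L\le R\min_jP_j$. Let the $U_j$ be independent and uniform on $[0,1)$. Then $[-DL,DL]\cap\bigcup_jP_j(\mathbb Z-U_j)$ $\gamma$-misses some $L$-spike with probability at most $Ce^{-rL}$.*

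*Proof.* We may assume that $L$ is large. Choose $r'>r$ and $\eta$ with $\rho'\ge(1+\eta)\rho_{r'}$ and $r'(1-5\eta)-\eta\beta_1\ge r$. Put $q=r'/\rho_{r'}$ and take $D$ from Lemma 3.

Lattice $j$ has at most $2DR+1$ points in the window $[-DL,DL]$, and $2DL/P_j$ on average. So the total number $N$ of points in the window satisfies $\mathbb Ee^N\le e^{CL}$. Hence $\Pr[N>N_0L]\le e^{-rL}$ for a constant $N_0$ that does not depend on $\gamma$.

Reveal the lattices in order. *Reject* lattice $j$ if the earlier lattices have at most $N_0L$ points in the window and lattice $j$ passes within $\gamma$ of one of them. Let $S$ consist of the window points of the lattices that are not rejected. If $N\le N_0L$, then $S$ is $\gamma$-separated.

Fix $\phi\in\mathcal F$, and let $X_j$ be the contribution of lattice $j$ to $\sum_S\phi(\lambda/L)$. Rejection has conditional probability at most $2\gamma N_0L/P_j$. The points outside the window would contribute at most $\gamma L/P_j$ in expectation. So Lemma 2, with period $P_j/L$, gives
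$$\mathbb E[e^{-r'X_j}\mid\text{past}]\le e^{-qI_\phi L/P_j}+\gamma(2N_0+r')L/P_j\le e^{(\eta-qI_\phi)L/P_j},$$
once $\gamma$ is chosen with $\gamma(2N_0+r')e^{q\pi DR}\le\eta$. By Markov's inequality, (8) has probability at most
$$\exp\Big(L\big[r'(1+\eta)I_\phi-r'(1-5\eta)-q\rho'I_\phi+\eta\beta_1\big]\Big)\le e^{-rL}.$$
A union bound over $\mathcal F$ finishes the proof. ∎

Taller spikes are handled by arithmetic. From now on, let the $m_j$ be independent uniform primes from the band, with $\ell\le\ln k$. Let $\mathcal E$ be the event that they are distinct and $\rho(\mathbf m)\ge\rho$. For $\rho>1$, there are at least $k$ distinct nodes per period on $\mathcal E$, so $\Gamma$ is invertible.

**Lemma 4 (Global moment).** *If $\rho>r+1$, then $\mathbb E\big[\mathbf 1_{\mathcal E}\max_{[y,y+1]}K^r\big]\le e^{C\ell}$ for every real $y$.*

*Proof of Theorem 3(a).* The primes are distinct with probability at least $1/2$. By Proposition 1, it suffices to bound $\mathbb E[\mathbf 1_{\mathcal E}\,\mathbb E_yK^p]$. Fix $r>p$ and $\rho'$ with $\rho_r<\rho'<\rho$.

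**Step 1: Reduction to peaks.** Call $x_1$ a *peak* if $K(x)\le K(x_1)(1+|x-x_1|)^2$ for all $x$. Given $x_0$, a maximizer $x_1$ of $K(x)(1+|x-x_0|)^{-2}$ is a peak, and $K(x_0)\le K(x_1)(1+|x_1-x_0|)^{-2}$.

Let $y$ be uniform on $[0,k)$ and independent of $\mathbf m$. Let $\mathcal B_L$ be the event that $\mathcal E$ holds and $[y,y+1]$ contains a peak $x_1$ with $e^L\le K(x_1)<e^{L+1}$. Since $(1+|x|)^{-2p}$ is integrable,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathbb E_yK^p]\le C\sum_{L\ge0}e^{pL}\Pr[\mathcal B_L].\tag{9}$$
On $\mathcal B_L$, the polynomial attaining $K(x_1)$, translated by $y$, is an $L$-spike bounded by 1 on $\Lambda-y$.

**Step 2: Tall peaks.** Since $\rho>\rho_r\ge r+1$, Lemma 4 gives $\Pr[\mathcal B_L]\le e^{C\ell-rL}$. For a large constant $R$, the terms of (9) with $L>R\ell$ sum to $O(1)$.

**Step 3: Coupling.** Put $\theta=y/k$, so that $\Lambda_j-y=P_j(\mathbb Z-\{m_j\theta\})$. Divide both the band and $[0,1)$ into $Q=\lfloor k^{1/10}\rfloor$ equal intervals, giving $Q^2$ cells.

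Let $\mathcal A$ be an arc and let $m\ne m'$ be primes. Expanding in Fourier series, the covariance of $\mathbf 1_{\mathcal A}(m\theta)$ and $\mathbf 1_{\mathcal A}(m'\theta)$ is at most $\sum_{h\ne0}(\pi^2h^2mm')^{-1}\le1/(mm')$. Consider the conditional probability, given $\theta$, that $(m_j,\{m_j\theta\})$ falls in a fixed cell. Its variance is therefore at most $k^{-1+o(1)}$. Its mean is the corresponding probability for a uniform prime and an independent uniform shift.

The pairs $(m_j,\{m_j\theta\})$ are independent given $\theta$. So we can couple them with fully independent primes $m_j'$ and shifts $U_j$, in such a way that all $\ell$ cells agree except with probability $\ell Q^2k^{-1/2+o(1)}\le k^{-1/4}$. When the cells agree, $\rho(\mathbf m')\ge\rho'$ on $\mathcal E$. Also, each point of $(k/m_j')(\mathbb Z-U_j)$ in $[-DR\ell,DR\ell]$ is within $O(\ell/Q)\le\gamma/4$ of $\Lambda-y$.

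Applying Proposition 2 conditionally on $\mathbf m'$, with $\beta_1R$ in place of $R$, gives
$$\Pr[\mathcal B_L]\le Ce^{-rL}+k^{-1/4}\qquad(L\le R\ell).$$
Hence (9) is bounded when $\ell\le\ln k/(4pR)$. ∎

**Remark 2 (Moduli selection).** Arcolezi (2025) draws primes from $[k/(\beta\ell),\beta k/\ell]$, so the redundancy tends to $(\beta+1/\beta)/2$. The critical width is $\beta\approx7.18$ for MSS and $\beta\approx4.30$ for MPR. The default $\beta=20$ gives $\rho\approx10$, which is above both thresholds.

## 5 Conclusion

For random prime moduli, accurate unbiased estimation needs redundancy $\pi/(4-\pi)$ with SubsetSelection and $\pi/(2\ln2)$ with the best local randomizer. Some fixed excess over 1 is necessary for all moduli. The results are asymptotic in $\ell$, with constants that we have not computed, and they do not cover biased decoders such as ridge regression. We leave open whether moduli with exponentially many additive relations can beat the two thresholds.

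## A The Lattice Inequality (Lemma 2)

**Passing to the disc.** On the upper half-plane, $\sum_hG(z+i\delta+hP)$ is the Poisson integral of the periodization of $\phi$. In the variable $e^{2\pi iz/P}$ it becomes a positive function $u$, harmonic near the closed unit disc, with $u(0)=I_\phi/P$.

By (7), $\partial_yG(x+i\delta)$ is a difference of two positive functions of $x$, each with integral $\pi$. So the harmonic conjugate $\tilde u$ has total variation at most $2\pi$ around the circle, and hence oscillation at most $\pi$. After adding a constant to $\tilde u$, the function $u+i\tilde u$ maps the disc into the half-strip
$$\Pi=\{v+is:\ v\ge0,\ |s|\le\pi/2\}.$$

**A harmonic majorant.** Let $h(v)=e^{-rv}$ for $v\ge0$ and $h(v)=2-e^{rv}$ for $v<0$. Let $\mathcal H$ be the bounded harmonic function on the strip $|s|<\pi/2$ with boundary values $h(v)$ on both edges. Since $h-1$ is odd, $\mathcal H=1$ on $v=0$. Thus $\mathcal H$ agrees on $\partial\Pi$ with the bounded subharmonic function $e^{-rv}$, and majorizes it on $\Pi$. By the mean value property, the expectation in the lemma is at most $\mathcal H(u(0)+i\tilde u(0))$.

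**Estimating the majorant.** The bounded harmonic function $\mathcal H_{vv}$ vanishes on $v=0$ and equals $h''\ge0$ on the two edges of $\Pi$. Hence $\mathcal H_{ss}=-\mathcal H_{vv}\le0$ on $\Pi$. As $\mathcal H$ is even in $s$, for $v\ge0$ we get
$$\mathcal H(v+is)\le\mathcal H(v)=\int_{\mathbb R}\frac{h(v+t)}{\pi\cosh t}\,dt .$$
Both $h$ and $1/\cosh$ are log-concave, so their convolution is log-concave. We have $\mathcal H(0)=1$, and $\mathcal H'(0)=-r/\rho_r$ by (2). Therefore $\mathcal H(v)\le e^{-rv/\rho_r}$. Take $v=u(0)=I_\phi/P$. ∎

## B Finitely Many Witnesses (Lemma 3)

We fix a small $\delta=\delta(\eta,\gamma)$ and then take $L$ large. All estimates are uniform in the spike $T$ and the set $S$.

**Localization.** Put $\tau=\pi+\eta$ and
$$g(z)=T(x_1+Lz)\operatorname{sinc}^L(\eta z),\qquad u=L^{-1}\ln|g|.$$
The Phragmén–Lindelöf principle gives $|T(x_1+z)|\le Ce^L(1+|z|)^2e^{\pi|\operatorname{Im}z|}$. Hence
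$$u(0)\ge1,\qquad u(z)\le2+\tau|\operatorname{Im}z|-\tfrac12\ln_+(\eta|z|).\tag{10}$$
Moving each point of $S/L$ by at most $2/L$, we obtain a $\gamma/(2L)$-separated real set $S'$ on which $u\le0$.

Let $\varrho$ be a fixed smooth radial probability density on the unit disc, rescaled to radius $\delta$. Let $u_\delta=u*\varrho\ge u$. By (10) and the sub-mean inequality, $u$ has bounded $L^1$ norm on $|z|\le3D$. So $u_\delta$ is Lipschitz on $[-2D,2D]$, with a constant independent of $L$.

Choose a regular value $\eta'\in[2\eta,3\eta]$ of $u_\delta|_{\mathbb R}$, and set $\Omega=\{x\in\mathbb R:u_\delta(x)>\eta'\}$. By (10), $\Omega$ is as in Definition 2. Let $E,G,\phi$ be the associated objects. From (7) and $G=0$ on $E$,
$$\int_E\phi\le\int_{\mathbb R}\tfrac12\ln(1+\delta^2/x^2)\,dx=\pi\delta\le\gamma.\tag{11}$$

**Matching nodes to zeros.** Consider pairs of a point $x\in S'$ and a zero $\zeta$ of $g$ with $|x-\zeta|\le\delta$, counting zeros with multiplicity. Repeatedly match the closest pair in which neither member is yet matched.

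Suppose $x$ remains unmatched. Then every zero $\zeta$ within $\delta$ of $x$ has its own partner $x'\ne x$, and $|x-x'|\le2|x-\zeta|$. By Jensen's formula,
$$u_\delta(x)\le u(x)+\frac1L\sum_\zeta\ln_+\frac\delta{|x-\zeta|}\le\frac2L\sum_{h\ge1}\ln_+\frac{4\delta L}{h\gamma}\le\frac{8\delta}\gamma\le\eta .$$
By the Lipschitz bound, the disjoint open intervals of length $\gamma/(2L)$ centered at the unmatched points lie in $E$. The profile $\phi$ is also Lipschitz, uniformly in $L$. So (11) gives
$$\frac1L\sum_{x\text{ unmatched}}\phi(x)\le\frac{2\pi\delta}\gamma+O(1/L).\tag{12}$$

**The matched points.** Let $\mu$ have planar density $L^{-1}\sum_{\zeta\text{ matched}}\varrho(\cdot-\zeta)$. The Laplacian of $u_\delta$ is at least $2\pi\mu$. Writing $G(z,w)$ for the Green function with pole $w$, the function
$$u_\delta(z)-\tau|\operatorname{Im}z|-\frac\tau\pi\int_\Omega G(z,t)\,dt+\int G(z,w)\,d\mu(w)$$
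is subharmonic and bounded above on $\mathbb C\setminus E$. Its boundary values on $E$ are at most $3\eta$. The maximum principle at $z=0$ gives
$$\frac1L\sum_{\zeta\text{ matched}}(G*\varrho)(\zeta)\le(1+\eta)I_\phi-1+3\eta.\tag{13}$$

The convolution $\ln|\cdot|*\varrho$ equals $\ln|z|$ for $|z|\ge\delta$, and is $\ln\delta+O(1)$ otherwise. So for real $x,t$ and $|\zeta-x|\le\delta$,
$$\big|(\ln|\cdot|*\varrho)(\zeta-t)-\ln|x+i\delta-t|\big|\le\frac{C\delta}{\delta+|x-t|}.$$
Sum this over the separated set $S'$ and use (7). Replacing each $(G*\varrho)(\zeta)$ in (13) by the value of $\phi$ at its partner then costs $O\big(\gamma^{-1}\delta\ln(D/\delta)+1/L\big)$. Adding (12) and moving the points back proves (8) with $4\eta$ in place of $5\eta$.

**A finite family.** The profiles with given $D$ and $\delta$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, a finite subfamily approximates each of them within $\eta\gamma/(6D)$ on $[-D,D]$ and within $\eta/4$ in $I_\phi$. Since $|S|\le3DL/\gamma$, this costs at most one more $\eta$. ∎

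## C The Global Moment (Lemma 4)

**A sieve estimate.** Let $X=k/\ell$. Fix a prime $m_0$ in the band and $\zeta=e^{2\pi ia/m_0}\ne1$. We claim that, for fixed $0<s<1$ and a uniform prime $m$ from the band,
$$\mathbb E\big[\mathbf 1\{m\ne m_0\}\,|\zeta^m-1|^{-s}\big]\le C,\tag{14}$$
uniformly in $m_0$ and $a$.

We use the upper bound sieve for prime tuples (Halberstam and Richert 1974, Theorem 5.7), in the following form. For fixed $t$ and distinct integers $d_1,\dots,d_t=O(X)$, the number of $m\le\beta_1X$ with all $m+d_i$ prime is at most
$$C\,\frac{X}{\ln^tX}\,\mathfrak S(\mathbf d),\qquad\mathfrak S(\mathbf d)=\prod_{i<j}\Big(\frac{|d_i-d_j|}{\varphi(|d_i-d_j|)}\Big)^t .$$
Here $\varphi$ is Euler's function, and $\mathfrak S$ majorizes the singular series. All moments of $d/\varphi(d)$ are bounded, so the same holds for $\mathfrak S$.

For $1/m_0\le w\le1/2$, let $N$ count the primes $m$ in the band with $\langle am/m_0\rangle\le w$. Their differences lie in the set $\{|d|\le\beta_1X:\langle ad/m_0\rangle\le2w\}$, which has at most $CwX$ elements. Count $t$-tuples of these primes by their differences from the first. The sieve bound and Hölder's inequality with exponent $t$ give
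$$N(N-1)\cdots(N-t+1)\le C\,\frac{X^t}{\ln^tX}\,w^{(t-1)^2/t}.$$
So $\Pr[\langle am/m_0\rangle\le w]\le Cw^{(1-1/t)^2}$. For $w<1/m_0$, only $m=m_0$ qualifies. Choosing $t$ with $(1-1/t)^2>s$ proves (14).

**Interpolating from one group of moduli.** Let $g=\lfloor r\rfloor+1$, so that $r<g<\rho$. Put $\sigma=(\rho/g-1)/2$. On $\mathcal E$, the indices can be partitioned greedily into $g$ groups $S$, each with $\sum_{j\in S}(m_j-1)\ge(1+\sigma)k$. For such a group, the polynomial
$$Q(z)=(z-1)^{1-|S|}\prod_{j\in S}(z^{m_j}-1)$$
has simple zeros and degree greater than $(1+\sigma)k$.

Let $z_0=e^{2\pi ix/k}$ with $x\in[y,y+1]$. Put $h=\lfloor\sigma k/(2\ell)\rfloor$ and $W(z)=h^{-1}\sum_{d<h}(z/z_0)^d$. Let $F$ have degree less than $k$, with $|F|\le1$ at the zeros of $Q$. Lagrange interpolation of $FW^{|S|+1}$ gives
$$|F(z_0)|\le\sum_{Q(\zeta)=0}|W(\zeta)|^{|S|+1}\Big|\frac{Q(z_0)}{Q'(\zeta)(z_0-\zeta)}\Big|.$$
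The term for $\zeta=1$ is at most 1. If $\zeta^{m_j}=1\ne\zeta$, the term is at most
$$|W(\zeta)|^2\prod_{i\in S\setminus\{j\}}\frac{|W(\zeta)|\,|\zeta-1|\,\min\{m_i,\,2/|z_0-1|\}}{|\zeta^{m_i}-1|}.$$
Each numerator is $O(1)$, because $|W(\zeta)||\zeta-1|\le|z_0-1|+2/h$. Consequently $\max_{[y,y+1]}K$ is at most
$$Y_S:=1+C^\ell\sum_{j\in S}\ \sum_{\zeta^{m_j}=1\ne\zeta}\big(1+h|\zeta-e^{2\pi iy/k}|\big)^{-2}\prod_{i\in S\setminus\{j\}}\frac{\mathbf 1\{m_i\ne m_j\}}{|\zeta^{m_i}-1|},$$
where a factor with $m_i=m_j$ is read as zero.

**Combining the groups.** Choose $s\in(1/2,1)$ with $gs\ge r$. For any fixed $S$, use subadditivity of $x\mapsto x^s$, condition on $m_j$, and apply (14) to each of the other moduli. The sum over $\zeta$ is bounded, since $2s>1$ and $m_j\le Ch$. Thus $\mathbb EY_S^s\le e^{C\ell}$.

For a fixed partition, the $g$ variables $Y_S$ are independent. Since $K\ge1$, summing over the at most $g^\ell$ partitions gives
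$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{[y,y+1]}K^r\Big]\le\sum_{\text{partitions}}\ \prod_S\mathbb EY_S^s\le e^{C\ell}.\qquad∎$$
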